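# Near-Optimal Offline Algorithms for File-Bundle Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In file-bundle caching, a cache holds $k$ unit-size files, each query asks for at most $l$ files, and a query is a miss unless all of its files are cached. We study the offline problem for a single cache, for which the farthest-in-future rule was known to be a $2l$-approximation. We first give a deterministic polynomial-time $4$-approximation for the number of misses, for all $k$ and $l$. We then give a $(1+\epsilon)$-approximation that runs in time $n^{O(\epsilon^{-1}\log^4(2l/\epsilon))}$ on inputs of size $n$. This is a polynomial-time approximation scheme for every fixed $l$, and a quasi-polynomial one in general. Its guarantee holds even if only capacity (non-compulsory) misses are counted, and a quasi-polynomial variant handles arbitrary query costs. Finally, under the Exponential Time Hypothesis, neither the capacity misses nor the weighted cost can be approximated within $2-\epsilon$ in time $n^{O((\log l)^c)}$ for any $c<1/2$. For these two objectives, quasi-polynomial time is therefore necessary under that hypothesis. The lower bound does not cover the unweighted total number of misses.

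## 1 Introduction

Caching policies are judged against the offline optimum, the best schedule for a request sequence known in advance. It is the benchmark in competitive analysis and in trace-driven evaluation [7]. When files are requested one at a time, it is computed by Belady's *farthest-in-future* (FF) rule [6].

Many data-intensive tasks can start only when a whole set of files is present [16]. Qin and Etesami [17] model this by queries of $l$ files that cost one unit whenever any of their files is absent. They analyze online algorithms and leave open how to compute the offline optimum efficiently. Their experiments use FF in its place, and they prove that FF is a $2l$-approximation. A loss linear in $l$ does occur for FF (Example 2.1).

In this paper we remove the dependence on $l$ from the approximation factor. The main difficulty is that the files of one query were last used at different times. Giving up a query therefore frees an amount of space that grows, in up to $l$ steps, as the query approaches. The offline problem is to cover a demand profile by few such staircases.

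### 1.1 Related Work

The closest classical problem is *general caching* in the fault model, where pages have sizes and each miss costs one. With sizes in unary, it is the special case in which any two bundles are equal or disjoint, so that the staircases are rectangles. Chrobak et al. [9] proved it strongly NP-hard, and Folwarczný and Sgall [13] did so for sizes $\{1,2,3\}$. Hence exact file-bundle caching is NP-hard for every $l\ge3$. Albers, Arora and Khanna [2] used a covering formulation of general caching, which we extend to bundles.

Covering by rectangles is known as unsplittable flow cover. Bar-Noy et al. [5] gave a $4$-approximation for it. Höhn, Mestre and Wiese [14] gave a quasi-polynomial scheme, building on the recursion over approximate profiles of Bansal et al. [4]. Cristi, Mari and Wiese [10] gave a parameterized scheme for the unweighted case, creating slack by adding a few tasks. All of these use the fact that a task has one size throughout its interval. Bansal and Batra [3] reduce covering by general profiles to geometric set cover. The resulting factor depends on the complexity of the profiles, which here grows with $l$.

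We borrow two ideas from [14]. One is that a few added tasks either create slack or exhaust the available tasks. The other is to round up a vertex of a linear program with few constraints. We also use the knapsack-cover inequalities of Carr et al. [8]. Our lower bound starts from the consistency graph of Feige et al. [12], amplified by a disperser as in [18]. Subexponential reductions were used to match a quasi-polynomial scheme in [1].

### 1.2 Contributions and Organization

Section 2 defines the problem and its covering form. We then prove the following results. All algorithms are deterministic.

1. The total number of misses can be approximated within a factor of $4$ in polynomial time, for all $k$ and $l$ (Section 3).
2. Both the total misses and the capacity misses can be approximated within $1+\epsilon$ in time $n^{O(\epsilon^{-1}\log^4(2l/\epsilon))}$. With arbitrary query costs, the same factor is achievable in quasi-polynomial time (Section 4).
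3. Under the Exponential Time Hypothesis (ETH), a factor $2-\epsilon$ for capacity misses or weighted cost is impossible in time $n^{O((\log l)^c)}$ for $c<1/2$. In particular, it is impossible in polynomial time when $l$ is part of the input (Section 5).

Section 6 lists open problems, and Appendix I contains three standard lemmas.

## 2 Problem Formulation

### 2.1 Offline file-bundle caching problem

An instance consists of an initial cache $C_1$ of $k$ files and nonempty queries $Q_1,\dots,Q_T$ with $|Q_t|\le l\le k$. Its size is $n=k+\sum_t|Q_t|$. An empty initial cache is modeled by files that are never requested.

If $Q_t\subseteq C_t$, time $t$ is a hit and $C_{t+1}=C_t$. Otherwise it is a miss, and the schedule chooses a $k$-set $C_{t+1}$ with $Q_t\subseteq C_{t+1}\subseteq C_t\cup Q_t$.

Time $t$ is *compulsory* if $Q_t\not\subseteq C_1\cup Q_1\cup\dots\cup Q_{t-1}$. Let $Z$ be the set of these times. Every schedule misses on $Z$, and its other misses are *capacity misses*. We consider three objectives:

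- the total number of misses, which is the objective of [17];
- the number of capacity misses;
- the weighted cost, where a miss at time $t$ costs a given rational $c_t\ge0$.

A guarantee for the second objective implies the same guarantee for the first. The third includes the *maximum-weight model* suggested in [17], where $c_t$ is the largest weight of a file in $Q_t$.

**Example 2.1.** Let $k=2l$ and $C_1=A\cup B$ with $|A|=|B|=l$. Request $l$ new files in one query, then $A$, then the files of $B$ one at a time. FF evicts $B$ and has $l+1$ misses. Evicting $A$ gives two misses.

### 2.2 Covering formulation

All intervals below are intervals of integers. For $1\le s<t$, define the *load*
$$
w_t(s)=\bigl|\bigl(Q_t\cap(C_1\cup Q_1\cup\dots\cup Q_{s-1})\bigr)\setminus(Q_s\cup\dots\cup Q_{t-1})\bigr|,
$$
and let $w_t(s)=0$ for $s\ge t$. This is the space saved at time $s$ by accepting a miss at time $t$. The function $w_t$ takes values in $[0,l]$ and is nondecreasing on $[1,t-1]$. For a set $X$ of times, put
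$$
w_X=\sum_{t\in X}w_t,\qquad D(s)=|Q_s|+\sum_{t=1}^T w_t(s)-k,\qquad D_X=D-w_X .
$$

**Lemma 2.2.** Let $Z\subseteq X\subseteq[1,T]$.

1. If $X$ is the set of misses of a schedule, then $w_X\ge D$.
2. If $w_X\ge D$, then a schedule whose misses all lie in $X$ can be found in polynomial time.
3. With the convention $D_X(0)=0$, we have $D_X(s)\le D_X(s-1)$ for every $s\in[1,T]\setminus X$.

*Proof.* For $0\le s\le T$, let $H_s$ be the set of files in $C_1\cup Q_1\cup\dots\cup Q_s$ whose first request after time $s$ exists and occurs outside $X$. Grouping the files of $H_s\setminus Q_s$ by that request gives
$$
|Q_s\cup H_s|=|Q_s|+\sum_{t\notin X}w_t(s)=k+D_X(s). \tag{1}
$$
We have $H_0\subseteq C_1$ and $H_s\setminus Q_s\subseteq H_{s-1}$. If $s\notin X$, then $s$ is not compulsory, so
$$
Q_s\cup H_s\subseteq H_{s-1}. \tag{2}
$$

For part 1, a file of $H_s$ is cached at its next request and cannot be loaded before then. Thus $Q_s\cup H_s\subseteq C_{s+1}$, and (1) gives $D_X(s)\le0$.

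For part 2, we maintain $H_{s-1}\subseteq C_s$. This implies $Q_s\cup H_s\subseteq C_s\cup Q_s$, so a hit preserves the invariant. On a miss we evict only files outside $Q_s\cup H_s$, which is possible by (1). By (2), every time outside $X$ is a hit.

Part 3 follows from (1) and (2), using $|H_0|\le k$ when $s=1$. ∎

A *covering instance* $(G,d)$ consists of a set $G\subseteq[1,T]$ of *items* and an integer function $d$ on $[1,T]$. A *cover* is a set $X\subseteq G$ with $w_X\ge d$, and $\mathrm{opt}(G,d)$ is the least size of a cover. By Lemma 2.2, minimizing capacity misses is the covering instance $([1,T]\setminus Z,\,D_Z)$. For a vector $x\ge 0$ we write $|x|=\sum_t x_t$.

## 3 A Constant-Factor Approximation Algorithm

Let OPT be the minimum total number of misses. By Lemma 2.2(3), the uncovered demand can rise only at a miss. We use this to replace the $T$ covering constraints by at most $2\,\mathrm{OPT}$ constraints.

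**Theorem 3.1.** A schedule with at most $4\,\mathrm{OPT}$ misses can be computed in polynomial time, for all $k$ and $l$.

For $F\supseteq Z$ and a time $s$ with $D_F(s)>0$, the knapsack-cover inequality is
$$
\sum_{t\notin F}\min\{w_t(s),D_F(s)\}\,x_t\ \ge\ D_F(s). \tag{3}
$$

> **Algorithm 1 (Checkpoint rounding).**
>
> 1. Using Lemma A.2, find $x\in[0,1]^T$ with $x_t=1$ on $Z$ and $|x|\le\mathrm{OPT}$ that satisfies (3) for $F=\{t:x_t\ge1/2\}$.
> 2. Set $s_0=0$. Let $s_{i+1}$ be the first time with $\sum_{s_i<t\le s_{i+1}}x_t\ge1/2$, for as long as one exists. This gives *checkpoints* $s_1<\dots<s_m$. Set $s_{m+1}=T+1$.
> 3. Using Lemma A.1, find a $0/1$ solution, with support $Y$, of
> $$\sum_{t\notin F,\ t\ge s_{i+1}}w_t(s_i)\,z_t\ge D_F(s_i),\qquad i=1,\dots,m. \tag{4}$$
> 4. Return the schedule given by Lemma 2.2(2) for $F\cup Y$.

*Proof of Theorem 3.1.* We first show that $z_t=2x_t$, for $t\notin F$, is a fractional solution of (4). These values lie in $[0,1]$. Suppose $D_F(s_i)>0$. Items $t\le s_i$ have no load at $s_i$. Items with $s_i<t<s_{i+1}$ have total $x$-mass below $1/2$, so they contribute at most $D_F(s_i)/2$ to (3). The remaining items contribute at least $D_F(s_i)/2$, as required.

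Each checkpoint uses mass at least $1/2$, so $m\le2|x|$. Lemma A.1 now gives
$$
|F|+|Y|\le 2\sum_{t\in F}x_t+2\sum_{t\notin F}x_t+m\le4|x|\le4\,\mathrm{OPT}.
$$

It remains to prove $w_Y\ge D_F$. Every element of $F$ is a checkpoint. Hence Lemma 2.2(3) gives $D_F(s)\le D_F(s_i)$ whenever $s_i\le s<s_{i+1}$. For $i=0$ this says $D_F(s)\le0$. For $i\ge1$, monotonicity of the loads gives
$$
D_F(s)\le D_F(s_i)\le\sum_{t\in Y,\ t\ge s_{i+1}}w_t(s_i)\le w_Y(s). \qquad ∎
$$

## 4 An Approximation Scheme

This section proves the following two theorems.

**Theorem 4.1.** For $0<\epsilon\le1$, a schedule with at most $1+\epsilon$ times the minimum number of capacity misses can be computed in time $n^{O(\epsilon^{-1}\log^4(2l/\epsilon))}$. In particular, it has at most $(1+\epsilon)\mathrm{OPT}$ misses in total.

**Theorem 4.2.** For $0<\epsilon\le1$, the weighted cost can be approximated within $1+\epsilon$ in time $n^{O(\epsilon^{-1}\log^5(2n/\epsilon))}$, times a polynomial in the encoding length of the costs.

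We give one algorithm for instances with a small optimum and another for instances whose demand can cheaply be exceeded. We then cut an arbitrary instance into pieces of these two kinds. Throughout, $L=\lfloor\log_2l\rfloor+2$.

### 4.1 Instances with a Small Optimum

The items after a time $\tau$ affect the times up to $\tau$ only through their total load. The next lemma shows that few possibilities for this load need to be tried.

**Lemma 4.3.** Let $G\subseteq[\tau+1,T]$ and $0<\delta\le1$. In time $n^{O(L^2/\delta)}$ one can list a family $\mathcal P(G,\tau)$ of integer functions on $[1,\tau]$ with the following property. For every $X\subseteq G$ there are $\pi\in\mathcal P(G,\tau)$ and $X\subseteq X'\subseteq G$ such that
$$
|X'|\le(1+\delta)|X|\qquad\text{and}\qquad w_X\le\pi\le w_{X'}\ \text{ on }[1,\tau].
$$

*Proof.* The family contains $w_X$ for every $X$ with $|X|<2L/\delta$, and for these sets we take $X'=X$. Now let $M=|X|\ge2L/\delta$, and put
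$$
r=\lfloor\delta M/(2L)\rfloor\ge\delta M/(4L).
$$

For $s\le\tau$, let $\theta(s)$ be the largest number in $\{1,2,4,\dots\}$ such that at least $r$ items of $G\setminus X$ have load at least $\theta(s)$ at $s$. If there is no such number, let $\theta(s)=0$. The loads of all items in $G$ are nondecreasing on $[1,\tau]$. So $\theta$ is nondecreasing, and it has at most $L$ possible values.

For each maximal interval $J=[\alpha,\beta]$ on which $\theta$ has a constant value $\theta_J$, define two sets.

- $S_J$ consists of $r$ items of $G\setminus X$ with $w_t(\alpha)\ge\theta_J$. If $\theta_J=0$, it is empty.
- $F_J=\{t\in G: w_t(\beta)\ge\max(1,2\theta_J)\}$. By the definition of $\theta(\beta)$, we have $|F_J\setminus X|<r$.

Let $F=\bigcup_J F_J$ and $X'=X\cup F\cup\bigcup_J S_J$. Then $|X'|\le M+2rL\le(1+\delta)M$.

If $\theta_J=0$, the items outside $F$ have no load on $J$. There we set $\pi=w_F=w_{X'}$. If $\theta_J>0$, we set, on $J$,
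$$
\pi=w_F+r\theta_J\,\phi_J,\qquad \phi_J=\Bigl\lfloor\frac{w_{X'\setminus F}}{r\theta_J}\Bigr\rfloor .
$$
Then $w_{X'}-r\theta_J\le\pi\le w_{X'}$ on $J$. Since $S_J\subseteq X'\setminus X$, we also have $w_{X'}\ge w_X+r\theta_J$ on $J$. Thus $w_X\le\pi\le w_{X'}$.

It remains to count the possible functions $\pi$. The set $F$ may be large, but it is determined by $G$ and $\theta$. The function $\theta$ is specified by at most $L$ times. When $\theta_J>0$, items outside $F$ have load below $2\theta_J$ on $J$, so
$$
0\le\phi_J\le 2|X'|/r\le16L/\delta .
$$
As $\phi_J$ is nondecreasing and integer-valued, it is specified by at most $16L/\delta$ times. So $\pi$ is determined by $r$ and $O(L^2/\delta)$ times, and we enumerate all such data. ∎

> **Algorithm 2 ($\mathrm{Solve}(G,d,h)$).**
>
> 1. If $(G,d)$ has a cover with at most one item, return a smallest cover. Otherwise, if $h=0$, fail.
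> 2. For each $\tau\in[1,T]$, let $G^-=G\cap[1,\tau]$ and $G^+=G\setminus G^-$. For each $\pi\in\mathcal P(G^+,\tau)$, define $(d^-,d^+)=(d-\pi,\pi)$ on $[1,\tau]$ and $(d^-,d^+)=(0,d)$ after $\tau$. Call $\mathrm{Solve}(G^-,d^-,h-1)$ and $\mathrm{Solve}(G^+,d^+,h-1)$.
> 3. Among the choices for which both calls succeed, return a smallest union of the two answers. If there is no such choice, fail.

**Lemma 4.4.** Let $\kappa\ge2$ and $0<\eta\le1$. There is an algorithm running in time $n^{O(L^2\log^2\kappa/\eta)}$ that returns a cover of $(G,d)$ or fails. If $\mathrm{opt}(G,d)\le\kappa$, it returns a cover of size at most $(1+\eta)\,\mathrm{opt}(G,d)$.

*Proof.* Every set returned by Algorithm 2 is a cover, because $d^-+d^+=d$ and $G^-\cap G^+=\emptyset$. Let $\delta\le1/3$. We show by induction on $h$ that if $M=\mathrm{opt}(G,d)\le(3/2)^h$, then the algorithm returns at most $(1+\delta)^hM$ items.

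This is clear for $M\le1$, which includes the case $h=0$. Otherwise take an optimal cover $O$. Choose $\tau$ so that $O^-=O\cap G^-$ has $\lceil M/2\rceil$ items. Apply Lemma 4.3 to $O^+=O\cap G^+$, obtaining $\pi$ and $X'$.

The set $O^-$ covers $d^-$, since $w_{O^-}\ge d-w_{O^+}\ge d-\pi$ on $[1,\tau]$. The set $X'$ covers $d^+$ on $[1,\tau]$ by Lemma 4.3. It also covers $d^+$ after $\tau$, where $O^-$ has no load. Both $O^-$ and $X'$ have at most $2M/3$ items. By induction, the two calls together return at most
$$
(1+\delta)^{h-1}\bigl(|O^-|+(1+\delta)|O^+|\bigr)\le(1+\delta)^hM
$$
items.

Take $h=\lceil\log_{3/2}\kappa\rceil$ and $\delta=\eta/(2h)$. Then $\delta\le1/4$ and $(1+\delta)^h\le1+\eta$. The recursion has depth $h$ and branching $n^{O(L^2/\delta)}$, which gives the running time. ∎

### 4.2 Instances with Surplus

**Lemma 4.5.** Let $J$ be a nonempty interval and $R$ a positive integer. There is a polynomial-time algorithm that returns $Y\subseteq G$ with $w_Y\ge d$ on $J$, or fails. If some $X\subseteq G$ satisfies $w_X\ge d+R$ on $J$, then it succeeds and $|Y|\le(1+2l/R)|X|+1$.

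*Proof.* Minimize $|x|$ over $x\in[0,1]^G$ subject to $\sum_t x_tw_t\ge d+R$ on $J$, and fail if this is infeasible. Then $|x|\le|X|$ for any $X$ as in the statement. Put
$$
v(s)=\sum_t x_t\,|w_t(s+1)-w_t(s)| .
$$
Each load has total variation at most $2l$, so $\sum_s v(s)\le2l|x|$.

From left to right, cut $J$ into maximal intervals $I=[\alpha,\beta]$ with $\sum_{\alpha\le s<\beta}v(s)\le R$. Every interval but the last has $\sum_{s\in I}v(s)>R$. Hence there are at most $2l|x|/R+1$ intervals. For every $s\in I$,
$$
\sum_t x_t\min_I w_t\ \ge\ \sum_t x_tw_t(s)-R\ \ge\ d(s).
$$
Thus $x$ solves the system $\sum_t z_t\min_I w_t\ge\max_I d$, which has one inequality for each $I$. Any $0/1$ solution of this system covers $d$ on $J$, and Lemma A.1 finds one of the claimed size. ∎

### 4.3 Reduction of the General Case

Many items of an optimal cover may cross a given time, so we cannot afford to pay for them on both sides of a cut. We will cut at intervals where some near-optimal cover contains *every* item that spans the interval. Those items are then determined by the interval and are paid for once.

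***Proof of Theorem 4.1.*** We approximate $\mathrm{opt}(G,d)$ for any feasible covering instance, which suffices by Lemma 2.2. Set
$$
g=\lceil32/\epsilon\rceil,\qquad \eta=1/g,\qquad R=2lg,\qquad K=gR,\qquad \kappa=g(K+1).
$$
Discard items with zero load. The support of each remaining $w_t$ is an interval $[a_t,t-1]$. An item *meets* an interval if its support intersects it, and *spans* it if its support contains it. An item *breaks in* an interval if it meets it without spanning it.

**The algorithm.** For an interval $J$ and $F\subseteq G$, consider the instance with items $G\setminus F$ and demand $d-w_F$ on $J$ and zero elsewhere. Run the algorithms of Lemmas 4.4 and 4.5 on it, and let $A(J,F)$ be the smaller answer. Its size is taken to be infinite if both fail. Let $A(\emptyset,F)=\emptyset$.

A *plan* is a left-to-right sequence of $p\ge0$ disjoint nonempty intervals $B_1,\dots,B_p$, called *walls*. They leave possibly empty *gaps* $J_0,\dots,J_p$ in $[1,T]$, where $J_i$ follows $B_i$ and precedes $B_{i+1}$. Let $F_i$ be the set of items spanning $B_i$, and let $F_0=F_{p+1}=\emptyset$. The *price* of the plan is
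$$
\sum_{i=1}^p\Bigl(|F_i\setminus F_{i-1}|+|A(B_i,F_i)|\Bigr)+\sum_{i=0}^p|A(J_i,F_i\cup F_{i+1})|. \tag{5}
$$
The walls spanned by one item are consecutive, so $\sum_i|F_i\setminus F_{i-1}|=|\bigcup_iF_i|$. If the price is finite, the union of the sets in (5) is therefore a cover of size at most the price.

Each term of (5) depends on at most two consecutive walls. A cheapest plan is thus a shortest path in an acyclic graph with $O(T^2)$ vertices, one for each possible wall, together with a source and a sink. Finding it takes $O(T^4)$ evaluations of $A$. Since $\kappa=O(l/\epsilon^3)$, Lemma 4.4 gives the claimed running time.

**Choice of a plan.** Let $O$ be an optimal cover. If $|O|\le\kappa$, the plan without walls has price at most $(1+\eta)|O|$. Assume from now on that $|O|>\kappa$.

From left to right, cut $[1,T]$ into maximal intervals in which at most $K$ items of $O$ break, and call them *blocks*. This is possible because no item breaks in a single time. If a block $[\alpha,\beta]$ is not the last, then more than $K$ items of $O$ break in $[\alpha,\beta+1]$. Each of them has $a_t-1$ or $t-1$ in $[\alpha,\beta]$. So the number $q$ of blocks satisfies
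$$
q\le2|O|/K+1\le3|O|/K .
$$

Call a block *loose* if at least $R$ items of $G\setminus O$ span it, and *tight* otherwise. Form $O'$ by adding to $O$ some $R$ such items for each loose block, and all such items for each tight block. Then
$$
|O'|\le|O|+Rq\le(1+3\eta)|O| .
$$
On a loose block, $w_{O'}\ge d+R$. Every item spanning a tight block belongs to $O'$.

Divide the blocks into consecutive groups of $g$, the last group possibly being smaller. In each group that has a tight block, take its first and last tight blocks as walls. Then $F_i\subseteq O'$ for all $i$. Since $|O|>gK$,
$$
p\le2(q/g+1)\le8\eta|O|/K .
$$

**The price of this plan.** On a wall $B_i$, the demand $d-w_{F_i}$ is covered by the at most $K$ items of $O$ that break in $B_i$. By Lemma 4.4, $|A(B_i,F_i)|\le2K$.

For a gap $J_i$, let $U_i$ be the set of items in $O'\setminus(F_i\cup F_{i+1})$ that meet $J_i$. Such an item spans no wall and meets no other gap. Therefore $U_0,\dots,U_p$ and $\bigcup_iF_i$ are pairwise disjoint subsets of $O'$. We claim that
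$$
|A(J_i,F_i\cup F_{i+1})|\le(1+\eta)|U_i|+1. \tag{6}
$$
This is trivial for an empty gap. Otherwise there are two cases.

- *Every block of $J_i$ is loose.* On $J_i$ we have $w_{U_i}=w_{O'}-w_{F_i\cup F_{i+1}}\ge d-w_{F_i\cup F_{i+1}}+R$. Since $2l/R=\eta$, Lemma 4.5 gives (6).
- *Some block of $J_i$ is tight.* Then $B_i$ and $B_{i+1}$ are the first and last tight blocks of one group. The set $O\cap U_i$ covers the residual demand on $J_i$, and the support of each of its items ends in $J_i\cup B_{i+1}$. At most $K+1$ supports of items of $O$ end in any one block: at most one ends at its last time, and the others break in it. Hence $|O\cap U_i|\le g(K+1)=\kappa$, and Lemma 4.4 gives (6).

Substituting into (5), the price is at most
$$
(1+\eta)|O'|+3Kp+1\le\bigl((1+\eta)(1+3\eta)+24\eta+\eta\bigr)|O|\le(1+32\eta)|O|\le(1+\epsilon)|O|. \qquad ∎
$$

***Proof of Theorem 4.2.*** The compulsory cost is fixed, so it suffices to approximate a minimum-cost cover. Let $\eta=\epsilon/2$. Try every value of the largest cost $c^*$ in an optimal cover, with $c^*=0$ for the empty cover. Delete the items costing more than $c^*$. Take all items costing at most $\eta c^*/T$ and subtract their load from the demand. For the correct value of $c^*$, these cost at most $\eta$ times the optimum.

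The remaining items form $O(\log(T/\eta))$ classes, in each of which costs differ by a factor of at most two. Apply Lemma 4.3 to each class separately, and use all sums of one function from each class. This gives a family of size $n^{O(L^2\log(T/\eta)/\delta)}$. It has the property of Lemma 4.3, with the size bound replaced by $c(X')\le(1+2\delta)c(X)$.

Run Algorithm 2 with this family, comparing answers by cost. Always choose $\tau$ to halve $G$, and replace its first step by solving the instance exactly when $|G|\le1$. The depth is at most $h=\lceil\log_2(2T)\rceil$. As in Lemma 4.4, for the correct $\pi$ the sets $O^-$ and $X'$ cover the two subinstances, so each level loses a factor of at most $1+2\delta$. With $\delta=\eta/(4h)$, the recursion loses at most $1+\eta$, and the overall factor is $1+2\eta=1+\epsilon$. The exponent of the running time is $O(h^2L^2\log(T/\eta)/\eta)$. ∎

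## 5 A Lower Bound for the Running Time

We now show that, for capacity misses and weighted cost, the exponent must grow as a power of $\log l$.

**Theorem 5.1.** Assume ETH, and fix $0<\epsilon<1$ and $0\le c<1/2$. No algorithm running in time $n^{O((\log l)^c)}$ approximates the number of capacity misses within a factor $2-\epsilon$. The same holds for the weighted cost, even in the maximum-weight model with two distinct positive file weights.

We use the following consequence of Dinur's quasi-linear PCP theorem [11] and the sparsification lemma [15]. There is a constant $\gamma\in(0,1)$ such that, under ETH, for every $\nu>0$, no algorithm running in time $2^{O(N^{1-\nu})}$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\gamma N$ clauses.

The reduction writes a partial assignment into the steps of one staircase. It compares staircases in pairs, using a separate scale for each pair.

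*Proof.* Take a formula with $N$ clauses, where $N$ is large. Add unused variables so that there are $\Lambda=6N$ literals, numbered $1,\dots,\Lambda$. Let $m=\lceil N^{1/3}\rceil$. Lemma A.3 gives groups $\Gamma_1,\dots,\Gamma_m$ of $O(N/m)$ clauses each, such that any collection of at least $\epsilon m/2$ groups omits fewer than $\gamma N$ clauses.

A *label* of group $i$ is a pair $y=(i,\alpha)$, where $\alpha$ is an assignment to the variables of $\Gamma_i$ that satisfies $\Gamma_i$. If some group has no label, the formula is unsatisfiable and we stop.

**Tests.** Number the pairs of groups $e=1,\dots,E$, where $E=\binom m2$. A *test* is a pair $(e,j)$ with $j\in[1,\Lambda]$, and tests are ordered lexicographically. Suppose pair $e$ consists of groups $i<i'$.

- For a label $y$ of $i$, let $b_y(e,j)=0$ if $y$ makes literal $j$ false, and $b_y(e,j)=1$ otherwise.
- For a label $y'$ of $i'$, let $b_{y'}(e,j)=0$ if $y'$ makes literal $j$ true, and $b_{y'}(e,j)=1$ otherwise.

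Then
$$
y\text{ and }y'\text{ agree on their common variables}\iff b_y(e,j)+b_{y'}(e,j)\ge1\ \text{ for all }j. \tag{7}
$$

Let $\rho=8m(\Lambda+1)$ and $l=\rho^{E+1}$. Define
$$
d(e,j)=\rho^e(2j+1),\qquad
v_y(e,j)=\begin{cases}\rho^e\,(j+b_y(e,j))&\text{if the group of $y$ is in pair $e$,}\\ \rho^{e-1}(\Lambda+1)&\text{otherwise.}\end{cases}
$$
All these numbers are at most $l$. For fixed $e$, the values $v_y(e,j)$ are nondecreasing in $j$ and lie between $\rho^{e-1}(\Lambda+1)$ and $\rho^e(\Lambda+1)$. So $v_y$ is nondecreasing along the tests.

**The caching instance.** Each label $y$ has its own set $S_y$ of $l$ files, numbered $1,\dots,l$. The initial cache is $C_1=\bigcup_yS_y$, and $k=|C_1|$. For each test $u$ in order, issue the following queries.

1. One query of $d(u)$ new files, which are never requested again.
2. For each label $y$, single-file queries for the files of $S_y$ numbered $v_y(u)+1,\dots,v_y(u^+)$. Here $u^+$ is the next test, and $v_y(u^+)=l$ after the last test.

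Finally, request each $S_y$ as one query. We identify this query with the label $y$.

The compulsory queries are exactly those of type 1, and their loads are zero. At the type 1 query of test $u$, all $k$ files of $C_1$ have a later request, so $D=d(u)$. At that time label $y$ has load $v_y(u)$, and each single-file query has load at most one. At all other times $D\le0$, since $D+k$ counts distinct files of $C_1$.

**Satisfiable formulas.** Restrict a satisfying assignment to each group. By (7), the two resulting labels in pair $e$ have total load at least $\rho^e(2j+1)$ at test $(e,j)$. By Lemma 2.2, some schedule has at most $m$ capacity misses.

**Schedules with few misses.** Suppose the set $X$ of capacity misses of some schedule has size at most $(2-\epsilon)(m+1)$. This is at most $2m$ for large $N$. At test $(e,j)$, the members of $X$ other than labels of the two groups in $e$ have total load at most
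$$
2m\rho^{e-1}(\Lambda+1)=\rho^e/4 .
$$
The demand and all the other loads are multiples of $\rho^e$. Hence the labels in $X$ from these two groups cover $d(e,j)$ by themselves.

In particular, at most one group has no label in $X$. If $m_1$ groups have exactly one label in $X$, then $|X|\ge m_1+2(m-1-m_1)$. It follows that
$$
m_1\ge2m-2-(2-\epsilon)(m+1)\ge\epsilon m-4\ge\epsilon m/2 .
$$
By (7), these $m_1$ labels agree pairwise. They combine into an assignment that violates fewer than $\gamma N$ clauses.

A $(2-\epsilon)$-approximation for capacity misses therefore distinguishes the two kinds of formula. For the weighted objective, give weight $1$ to the files of $C_1$ and weight $1/(E\Lambda)$ to the new files. The cost of a schedule is then one plus its number of capacity misses. The optimum is at most $m+1$ for a satisfiable formula, and it exceeds $(2-\epsilon)(m+1)$ for a formula of the other kind.

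**Size.** We have $\log l=O(m^2\log N)$, and there are at most $m\,2^{O(N/m)}$ labels. Both $\log l$ and $\log n$ are thus $O(N^{2/3}\log N)$, and the instance is built in time $2^{O(N^{2/3}\log N)}$. The assumed algorithm would run in time
$$
2^{O\left((N^{2/3}\log N)^{1+c}\right)}.
$$
As $c<1/2$, this is $2^{O(N^{1-\nu})}$ for some $\nu>0$, contradicting ETH. ∎

**Remark 1.** These instances have $E\Lambda$ compulsory misses, which is far more than $m$. The reduction therefore gives no constant gap for the unweighted total number of misses.

## 6 Conclusion

The offline optimum of file-bundle caching can be approximated within $4$ in polynomial time. For every fixed $\epsilon$, it can be approximated within $1+\epsilon$ with an exponent polylogarithmic in the bundle size. For capacity misses and weighted cost, quasi-polynomial time gives a factor $1+\epsilon$, while under ETH polynomial time gives no fixed factor below $2$.

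Three questions remain open. The first is whether the unweighted total number of misses has a polynomial-time approximation scheme when $l$ is part of the input. The second is whether capacity misses have a constant-factor approximation in polynomial time. The third is the right power of $\log l$ in the exponent for capacity misses, which under ETH lies between $1/2$ and $4$.

## References

[1] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC 2014.

[2] S. Albers, S. Arora, S. Khanna. Page replacement for general caching problems. SODA 1999.

[3] N. Bansal, J. Batra. Non-uniform geometric set cover and scheduling on multiple machines. SODA 2021. arXiv:1907.05473.

[4] N. Bansal, A. Chakrabarti, A. Epstein, B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. STOC 2006.

[5] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, B. Schieber. A unified approach to approximating resource allocation and scheduling. J. ACM 48(5), 2001.

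[6] L. A. Belady. A study of replacement algorithms for a virtual-storage computer. IBM Systems Journal 5(2), 1966.

[7] D. S. Berger, N. Beckmann, M. Harchol-Balter. Practical bounds on optimal caching with variable object sizes. SIGMETRICS 2018. arXiv:1711.03709.

[8] R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.

[9] M. Chrobak, G. J. Woeginger, K. Makino, H. Xu. Caching is hard—even in the fault model. Algorithmica 63, 2012.

[10] A. Cristi, M. Mari, A. Wiese. Fixed-parameter algorithms for unsplittable flow cover. STACS 2020.

[11] I. Dinur. The PCP theorem by gap amplification. J. ACM 54(3), 2007.

[12] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. J. ACM 43(2), 1996.

[13] L. Folwarczný, J. Sgall. General caching is hard: even with small pages. arXiv:1506.07905, 2015.

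[14] W. Höhn, J. Mestre, A. Wiese. How unsplittable-flow-covering helps scheduling with job-dependent cost functions. ICALP 2014. arXiv:1403.1376.

[15] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63(4), 2001.

[16] E. Otoo, D. Rotem, A. Romosan. Optimal file-bundle caching algorithms for data-grids. SC 2004.

[17] T. Qin, S. R. Etesami. Optimal online algorithms for file-bundle caching and generalization to distributed caching. arXiv:2011.03212, 2020.

[18] D. Zuckerman. On unapproximable versions of NP-complete problems. SIAM J. Comput. 25(6), 1996.

## Appendix I: Auxiliary Lemmas

**Lemma A.1.** Suppose a rational system of $m$ inequalities $\sum_t a_{it}z_t\ge b_i$, with all $a_{it}\ge0$, has a solution $x\in[0,1]^G$. Then a $0/1$ solution with at most $|x|+m$ ones can be found in polynomial time.

*Proof.* Compute a vertex minimizing $|z|$ over the solutions in $[0,1]^G$. A vertex has $|G|$ linearly independent tight constraints, and at least $|G|-m$ of them are bounds on variables. So at most $m$ coordinates are fractional. Rounding them up preserves feasibility. ∎

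**Lemma A.2.** The vector $x$ in step 1 of Algorithm 1 can be found in polynomial time.

*Proof.* We follow [8]. For an integer $B$, let $P_B$ be the set of $x\in[0,1]^T$ that have $x_t=1$ on $Z$, have $|x|\le B$, and satisfy all inequalities (3).

Let $X$ be the set of misses of a schedule. Then $w_{X\setminus F}\ge D_F$ for every $F$. When $D_F(s)>0$, truncating each load at $D_F(s)$ preserves this inequality at $s$. Hence $P_{\mathrm{OPT}}\ne\emptyset$.

For $B=0,1,\dots,T$, run the ellipsoid method on $P_B$. At each proposed point $x$, check the constraints other than (3), together with the at most $T$ inequalities (3) for $F=\{t:x_t\ge1/2\}$. If they all hold, output $x$ and stop. Otherwise return a violated constraint as a separating inequality. The coefficients are polynomially bounded integers, so each run takes polynomial time and either outputs a point or shows that $P_B$ is empty. A point is therefore output for some $B\le\mathrm{OPT}$. ∎

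**Lemma A.3.** Fix $\epsilon,\gamma\in(0,1)$. Given $N$ clauses and $2\le m\le N$, one can find, in time $2^{O(m\log m)}N^{O(1)}$, $m$ groups of $O(N/m)$ clauses each such that any collection of at least $\epsilon m/2$ groups omits fewer than $\gamma N$ clauses.

*Proof.* Split the clauses into $m$ chunks of size at most $2N/m$. Let each group be the union of $\Delta$ independent, uniformly random chunks. A fixed collection of at least $\epsilon m/2$ groups avoids a fixed collection of at least $\gamma m/2$ chunks with probability at most $(1-\gamma/2)^{\Delta\epsilon m/2}$. For a large constant $\Delta$, this is below $4^{-m}$.

By a union bound, there is a choice in which every such collection of groups omits fewer than $\gamma m/2$ chunks, and hence fewer than $\gamma N$ clauses. Exhaustive search over the $m^{\Delta m}$ choices finds one. ∎
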